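\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}

\title{Moment Pooling: Optimal Approximation Rates\\ for Scale-Free Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale-Free Attention (SFA) lowers the cost of attention on an $N$-token image to $O(N\log N)$ by replacing distant blocks with their means. Its accuracy theorem concerns logits that decay logarithmically with distance, up to a content residual of oscillation $\sigma$ in each block. With $m$ summaries per block, it bounds the output error by $O(m^{-1/2}+\sigma)$ times the range of the values. We improve both terms. Moment pooling keeps SFA's partition and its single count-corrected softmax, and has no learned parameters. Under the same hypotheses, for $\sigma\le1$ and arbitrary values in $\R^{d_v}$, its expected error is
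\[
O\Big(e^{-c\sqrt m}+\sigma\min\big\{1,\sqrt{\log(2d_v)/m}\big\}\Big),
\]
uniformly in the token count, the head dimension, and the norms of the keys. In particular, the error tends to zero for residuals with no spatial regularity. For decay exponents in $(0,2)$ and sufficiently large dimensions, we prove that every scheme storing $m$ query-independent vectors per block has at least this error, up to the constant factor and the value of $c$. We also show that no fixed partition lets block means reach this rate.
\end{abstract}

\section{Introduction}

High-resolution image generation requires attention over very many tokens, and hierarchical methods make this affordable by summarizing distant regions. Scale-Free Attention, due to Huang, You, and Chen~\cite{sfa}, is a particularly simple method of this kind. Each distant block contributes its mean key, its mean value, and the logarithm of its size to one softmax. The design reflects an approximate power law, with exponent $1.414$, that they measure in a pretrained diffusion transformer.

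Their accuracy theorem~\cite[Theorem 4.2 and Appendix A.5]{sfa} has two sources of error. The first is geometric: cutting each block into $m$ squares leaves an error of order $m^{-1/2}$ for general values. The second comes from content. If the logits depart from the radial law by a residual of oscillation $\sigma$ within a block, the bound contains a term of order $\sigma$, which refinement need not reduce. Standard tools address these two terms separately. Polynomial far-field expansions converge rapidly for a smooth kernel but miss a rough residual. Uniform sampling tolerates any bounded residual but converges at rate $m^{-1/2}$ even when $\sigma=0$.

We determine the best rate that block summaries can achieve in this model, and attain it with SFA's softmax (Table~\ref{tab:rates}). The construction, \textbf{moment pooling}, represents a block by a few of its keys, with positive fractional counts that preserve the block's spatial moments. The paper makes three contributions.

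\paragraph{Stronger accuracy guarantees.}
The geometric error falls from $m^{-1/2}$ to $e^{-c\sqrt m}$, and the content error falls from $\sigma$ to $\sigma\sqrt{\log(2d_v)/m}$ (Theorems~\ref{thm:plain} and~\ref{thm:paired}). The operator need not know the decay exponent or $\sigma$. A mean-square version holds for arbitrary logits (Proposition~\ref{prop:any}).

\paragraph{Lower cost at a given accuracy.}
Accuracy $\varepsilon$ for all queries needs only $O(\log N\log^2(1/\varepsilon)+\sigma^2\varepsilon^{-2}\log(Nd_v))$ interactions per query (Corollary~\ref{cor:time}). The guarantee of~\cite{sfa} uses $O(\varepsilon^{-2}\log N)$ interactions and requires $\sigma=O(\varepsilon)$.

\paragraph{Matching lower bounds.}
Both terms of the new rate are necessary, even for randomized summaries that depend nonlinearly on all keys and values (Theorem~\ref{thm:minimax}). Block means fall short on every fixed partition (Proposition~\ref{prop:means}), so the summaries have to change.

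\begin{table}[t]
\centering
\caption{Expected maximum-coordinate error with $m$ summaries per block, for arbitrary values of unit range and $m\ge\log d_v\ge1$. Constant factors are omitted.}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Summary & Error bound\\
\midrule
Means of $m$ subsquares~\cite{sfa} & $m^{-1/2}+\sigma$\\
Uniform samples from each block & $\sqrt{\log d_v/m}$\\
Plain moment pooling (Theorem~\ref{thm:plain}) & $e^{-c\sqrt m}+\sigma$\\
Paired moment pooling (Theorem~\ref{thm:paired}) & $e^{-c\sqrt m}+\sigma\sqrt{\log d_v/m}$\\
\midrule
Lower bound (Theorem~\ref{thm:minimax}) & $e^{-C\sqrt m}+\sigma\sqrt{\log d_v/m}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Multiscale attention.}
The closest work is~\cite{sfa}, whose model, partition, and error norm we adopt. Fast Multipole Attention~\cite{fma} allows several learned summaries per block. PISA~\cite{pisa} and Multipole Semantic Attention~\cite{muse} study first-order corrections around mean keys, with remainders quadratic in the logit variation. For an exactly radial kernel, convergence like $e^{-c\sqrt m}$ is familiar from fast multipole methods~\cite{gr,fd}. Theorem~\ref{thm:plain} realizes that classical phenomenon with positive counts and actual keys. Our main result is the joint dependence on geometry and content, with its lower bound.

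\paragraph{General attention approximation.}
The polynomial method~\cite{as}, weighted Nystr\"om compression~\cite{wildcat}, and discrepancy coresets~\cite{lak} have guarantees that depend on the head dimension and the query and key norms. Chen et al.~\cite{chen} show that $O(e^{\Lambda}\varepsilon^{-2})$ uniform samples suffice for logits of range $\Lambda$, and give nearly matching bounds for token selection at constant accuracy in a range of parameters. Under a power law with exponent $\alpha$, a whole row has $e^\Lambda$ of order $N^{\alpha/2}$. Minimax rates for general cache compression are studied in~\cite{risk}. Those results do not use the spatial model considered here.

\paragraph{Control variates and quadrature.}
Integrating a smooth part exactly and sampling the remainder goes back to Bakhvalov~\cite{bakhvalov}. It has been used for attention~\cite{eva} and for Barnes--Hut summation~\cite{madan}. We combine this idea with Sloan's hyperinterpolation~\cite{sloan} and with cross-fitting~\cite{dml}. Positive exact rules on random nodes are studied in~\cite{mn,nsu}. The rules we need are a variant of Bansal's concentrated rounding~\cite{bansal}, which we derive from Rothvoss's Gaussian projection~\cite{rothvoss}. They are a tool, and we claim no novelty for them. The content lower bound uses the volume method from the theory of widths and Euclidean sections~\cite{szarek,gluskin}.

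\section{Moment Pooling}
\label{sec:method}

We work with one head on a unit-spaced $L\times L$ grid, where $L$ is a power of two and $N=L^2$. Token $j$ has position $x_j\in\C$, query and key $q_j,k_j\in\R^d$, and value $v_j\in\R^{d_v}$. Set
\[
z_{ij}=\frac{q_i^\top k_j}{\sqrt d},\qquad
a_{ij}=\frac{e^{z_{ij}}}{\sum_t e^{z_{it}}},\qquad
y_i=\sum_j a_{ij}v_j,\qquad r_{ij}=|x_i-x_j|.
\]
Query $i$ has a partition $\cP_i$ of the tokens. Singletons are treated exactly, and the other blocks are called pooled. We write $\E_B$ for the uniform average over $B$ and $p_{iB}=\sum_{j\in B}a_{ij}$ for its mass. The value ranges are $R_V=\max_{j,t}\|v_j-v_t\|_\infty$ and $R_{V,B}=\max_{j,t\in B}\|v_j-v_t\|_\infty$.

Each block supplies representatives $(\tilde k_t,\tilde v_t,\mu_t)$ whose counts $\mu_t>0$ sum to $|B|$. One softmax over the representatives of all $B\in\cP_i$ gives
\begin{equation}
\hat y_i=\frac{\sum_t\exp(q_i^\top\tilde k_t/\sqrt d+\ln\mu_t)\,\tilde v_t}
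{\sum_t\exp(q_i^\top\tilde k_t/\sqrt d+\ln\mu_t)}.
\label{eq:softmax}
\end{equation}
SFA uses the single representative $(\E_Bk,\E_Bv,|B|)$.

\subsection{The spatial model}

Call query $i$ \emph{$(\alpha,\eta,\sigma)$-admissible}, for $\alpha,\eta,\sigma\ge0$, if every pooled $B\in\cP_i$ satisfies
\[
\operatorname{diam}B\le\eta\min_{j\in B}r_{ij},\qquad
z_{ij}=b_i-\alpha\ln r_{ij}+u_{ij}\quad(j\in B),\qquad
\max_{j\in B}u_{ij}-\min_{j\in B}u_{ij}\le\sigma .
\]
The logits within a block then have range at most $\delta=\alpha\ln(1+\eta)+\sigma$. Under these hypotheses, \cite{sfa} proves that block means satisfy
\begin{equation}
\KL(\hat a_i\|a_i)\le\frac{\delta^2}8,\qquad
\|y_i-\hat y_i\|_\infty\le R_V\tanh\frac{\delta^2}{32}+\tanh\frac\delta4\,\sum_Bp_{iB}R_{V,B},
\label{eq:old}
\end{equation}
where $\hat a_i$ is the induced vector of token weights.

The \emph{SFA partition} uses dyadic squares. The $4\times4$ square containing $i$ and its neighbors, including diagonal ones, are split into singletons. A dyadic square of side at least $4$ is pooled if it does not touch the square of the same size containing $i$, while their parents touch. There are at most $144$ singletons and $27$ pooled squares of each size, and $\eta=\sqrt2$ is valid. Cutting each pooled square into $m$ equal squares gives $\eta=\sqrt{2/m}$, which yields the first row of Table~\ref{tab:rates}.

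\subsection{Rules that preserve spatial moments}

Let $\cV_n$ be the space of real-valued polynomials in the complex span of $\{x^a\bar x^b:0\le a,b<n\}$. It has dimension $n^2$ and contains $|x-x_i|^{2l}$ for every $l<n$ and every query position $x_i$. A product of two of its elements lies in $\cV_{2n}$.

An \emph{order-$n$ rule} on $B$ is a probability vector $w$ such that $Q_wg:=\sum_{j\in B}w_jg(j)$ equals $\E_Bg$ for every $g\in\cV_{2n}$. The uniform vector is a rule, so the rules form a nonempty polytope. Each vertex has at most $4n^2$ nonzero entries.

Let $(\psi_l)$ be an $\E_B$-orthonormal basis of $\cV_n$ restricted to $B$, and define
\[
H_wg=\sum_lQ_w(g\psi_l)\,\psi_l,\qquad Pg=\sum_l\E_B(g\psi_l)\,\psi_l .
\]
Both maps act on values coordinate by coordinate.

A random order-$n$ rule is \emph{$m$-balanced} if it has at most $m$ nonzero entries and every $g:B\to\R$ satisfies
\begin{equation}
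\E\,Q_wg=\E_Bg,\qquad
\Var(Q_wg)\le\frac{2^{13}}m\E_Bg^2,\qquad
\E\,e^{Q_wg-\E_Bg}\le\exp\Big(\frac{2^{12}}m\Gamma(g)\Big).
\label{eq:balanced}
\end{equation}
Here $\Gamma(g)$ is the maximum of $Q_{w'}(g^2)$ over all order-$n$ rules $w'$. Lemma~\ref{lem:rule} constructs such a rule whenever $m\ge160n^2$. Rules and bases depend only on token positions and can be prepared before any input is seen.

\subsection{Keys, values, and counts}

\emph{Plain moment pooling} fixes a vertex rule $w$ in each pooled block and uses the representatives
\[
\big(k_t,\ (Pv)(t),\ |B|w_t\big),\qquad t\in\operatorname{supp}w .
\]
\emph{Paired moment pooling} draws two $m_B$-balanced rules $w,w'$, independently of each other and of the other blocks. It uses the at most $2m_B$ representatives
\begin{equation}
\begin{aligned}
&\big(k_t,\ v_t+(Pv)(t)-(H_{w'}v)(t),\ \tfrac12|B|w_t\big),&&t\in\operatorname{supp}w,\\
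&\big(k_t,\ v_t+(Pv)(t)-(H_{w}v)(t),\ \tfrac12|B|w'_t\big),&&t\in\operatorname{supp}w'.
\end{aligned}
\label{eq:paired}
\end{equation}
Each half corrects the other's error in the spatial moments of the values. The block sum is therefore exact when $e^{z_{ij}}$ is a polynomial in $\cV_n$, and it is unbiased for arbitrary logits.

\section{Approximation and Optimality}
\label{sec:theory}

Write $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. Our upper bounds are expressed through
\begin{equation}
\gamma_n=\frac{(\alpha)_n}{n!}(1+\eta)^{\max\{\alpha,1\}}\Big(\frac\eta{2+\eta}\Big)^n+(1+\eta)^\alpha(e^\sigma-1).
\label{eq:gamma}
\end{equation}
The first term decays exponentially for every $\eta$. On the SFA partition its ratio is $\eta/(2+\eta)=\sqrt2-1$.

\paragraph{Accuracy for the radial component.}
The first result is deterministic and has the same two-term form as~\eqref{eq:old}.

\begin{theorem}
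\label{thm:plain}
For an $(\alpha,\eta,\sigma)$-admissible query, plain moment pooling of order $n$ uses at most $4n^2$ representatives per block and satisfies
\[
\|y_i-\hat y_i\|_\infty\le e^\delta\Big(2\gamma_{2n}R_V+\gamma_n\sum_Bp_{iB}R_{V,B}\Big).
\]
Moreover, $\hat y_i=\sum_j\hat a_{ij}v_j$ for real weights that sum to one and do not depend on the values, and
\[
\sum_j\frac{(\hat a_{ij}-a_{ij})^2}{a_{ij}}\le4e^{2\delta}\gamma_n^2 .
\]
If the pooled blocks are squares and $129n^2\gamma_n\le1$, these weights are nonnegative and $\KL(\hat a_i\|a_i)\le4e^{2\delta}\gamma_n^2$.
\end{theorem}

For $\sigma=0$ and small $\eta$, the three terms in~\eqref{eq:old} have orders $\eta^2,\eta^2,\eta$. They now have orders $\eta^{2n},\eta^{2n},\eta^n$. This is consistent with the reverse-KL optimality of SFA~\cite[Theorem 4.1]{sfa}, which compares it only with weights constant on blocks.

\paragraph{Accuracy in the presence of content.}
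For $\sigma>0$, the quantity $\gamma_n$ does not tend to zero. Pairing multiplies it by a sampling factor.

\begin{theorem}
\label{thm:paired}
Let query $i$ be $(\alpha,\eta,\sigma)$-admissible. Use paired moment pooling of order $n$ with budgets $m_B\ge160n^2$, and put $S_i=\sum_{B\text{ pooled}}p_{iB}^2/m_B$. Then $\|y_i-\hat y_i\|_\infty\le4e^\delta\gamma_nR_V$ always. For each $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\|y_i-\hat y_i\|_\infty\le256\,e^\delta\gamma_nR_V\sqrt{S_i\ln(2d_v/\beta)} .
\]
The same expression with $\beta=1$ bounds $\E\|y_i-\hat y_i\|_\infty$.
\end{theorem}

With equal budgets $m$ we have $S_i\le1/m$, and $n$ can be of order $\sqrt m$. This gives the rate in the abstract. For fixed $d_v$, that rate is $O((m^{-1/2}+\sigma)^2)$, the order of the \emph{first} output term in~\eqref{eq:old} at equal cost. Thus the first-order term of~\eqref{eq:old} is removed without any smoothness assumption on the values.

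Budgets can also follow the block masses, so that the cost of content is paid once across all scales.

\begin{corollary}
\label{cor:time}
On the SFA partition, suppose each query $i$ is $(\alpha_i,\sqrt2,\sigma)$-admissible, with given bounds $\alpha_i\le A$ and $\sigma\le1$. Let $\varepsilon,\beta\in(0,1/2)$. Given the precomputed rules and bases, moment pooling achieves $\max_i\|y_i-\hat y_i\|_\infty\le\varepsilon R_V$ with probability at least $1-\beta$ in
\[
O_A\Big(N(d+d_v)\Big[\log N\log^2\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}\log\frac{Nd_v}\beta\Big]\Big)
\]
arithmetic operations.
\end{corollary}

\paragraph{Arbitrary logits.}
Without the spatial model, let $\chi_{iB}^2=\min_{g\in\cV_n}\E_B\big(|B|a_{ij}/p_{iB}-g(x_j)\big)^2$. This measures how far attention within $B$ is from a polynomial.

\begin{proposition}
\label{prop:any}
Let $\check y_i$ be the paired output with each coordinate clipped to the range of that coordinate of the values. For arbitrary finite logits and every coordinate $c$,
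\[
\E(y_{ic}-\check y_{ic})^2\le2^{16}R_V^2\sum_{B\text{ pooled}}\frac{p_{iB}^2\chi_{iB}^2}{m_B}.
\]
\end{proposition}

\paragraph{Optimality among block summaries.}
An \emph{$m$-summary scheme} on the SFA partition stores at most $m$ vectors in $\R^{d_v}$ for each pooled square. The vectors may be random and may depend in any way on all keys and values, but not on the queries. They must vanish when all values in their square vanish. The output $\hat y_i$ is any linear combination of the vectors stored for $\cP_i$ and the values of its singletons, with coefficients that may depend on the entire input. Refined SFA, learned linear pooling, blockwise coresets, and moment pooling all have this form.

Define
\[
\mathcal R(m,\sigma)=\inf_{\text{schemes}}\ \sup_{\text{inputs}}\ \max_i\ \frac{\E\|y_i-\hat y_i\|_\infty}{R_V}.
\]
The supremum is over inputs with the given $N$ and $d_v$, any head dimension $d$, and $R_V>0$, in which all queries are $(\alpha,\sqrt2,\sigma)$-admissible.

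\begin{theorem}
\label{thm:minimax}
For each $\alpha\in(0,2)$ there are $c,C>0$ with the following property. If $0\le\sigma\le1$, $m\ge1$, $N\ge256m$, and $d_v\ge64m^2$, then
\[
c\Big(e^{-C\sqrt m}+\sigma\min\Big\{1,\sqrt{\tfrac{\ln(2d_v)}m}\Big\}\Big)
\le\mathcal R(m,\sigma)\le
C\Big(e^{-c\sqrt m}+\sigma\min\Big\{1,\sqrt{\tfrac{\ln(2d_v)}m}\Big\}\Big).
\]
The upper bound holds for every $\alpha\ge0$ and needs no condition on $N$ or $d_v$.
\end{theorem}

The interval $(0,2)$ includes the exponent measured in~\cite{sfa}. Our last result shows that neither a sharper analysis of block means nor a better choice of block shapes could give this rate.

\begin{proposition}
\label{prop:means}
Let $\alpha\in(0,2)$ and $\sigma\in[0,1]$. Fix a query and any partition of the grid into $M\le L/24$ sets. There are logits $-\alpha\ln\max\{r_{ij},1\}+u_j$ with $|u_j|\le\sigma/2$, and scalar values in $[-1,1]$, for which block means have output error at least $c(1/M+\sigma)$. Here $c>0$ depends only on $\alpha$.
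\end{proposition}

\section{Discussion and Limitations}

Our results concern approximation in exact arithmetic, and we report no experiments. The constants are large, so the theorems do not predict a practical advantage at current image sizes. Moment pooling reads only some keys of a distant block. This changes the gradients seen in training and may lose useful smoothing provided by mean keys.

The lower bound uses $d=N$ and large $d_v$. It establishes optimality among guarantees that are uniform in the head dimension, and faster rates may hold for small fixed dimensions. It bounds the number of stored summaries and says nothing about running time. The constants in the two exponentials of Theorem~\ref{thm:minimax} are not matched. Finally, the paired guarantee controls outputs, while the KL guarantee applies only to the plain operator.

\section{Conclusion}

In the spatial model of SFA, geometry and content have different approximation costs. The radial component can be resolved to error $e^{-\Theta(\sqrt m)}$, while a rough residual contributes a sampling error proportional to its oscillation. One count-corrected softmax attains both rates at once, and in large dimensions no scheme of query-independent block summaries improves either.

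\appendix
\section{Theoretical Details}

\paragraph{Plan of the proofs.}
Appendix~\ref{app:poly} approximates the attention weights by polynomials, and Appendix~\ref{app:round} constructs balanced rules. Appendix~\ref{app:error} gives exact formulas for the error, from which Appendix~\ref{app:upper} derives all upper bounds. Appendices~\ref{app:geom} and~\ref{app:content} prove the two terms of the lower bound. Appendix~\ref{app:means} treats block means.

\paragraph{Notation.}
For a fixed query, write $f(j)=e^{z_{ij}}$, $Z=\sum_jf(j)$, and $f_B=\min_{j\in B}f(j)$, so that $|B|f_B/Z\le p_{iB}$. Let $\hat Z$ be the denominator in~\eqref{eq:softmax}. The numbers $c_a=(\alpha/2)_a/a!$ are the Taylor coefficients of $(1-t)^{-\alpha/2}$. Unspecified positive constants $c,C$ depend only on $\alpha$, or on $A$ in Corollary~\ref{cor:time}.

\subsection{Polynomial approximation of a power law}
\label{app:poly}

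\begin{lemma}
\label{lem:poly}
For an admissible query, a pooled block $B$, and $n\ge1$, some $g\in\cV_n$ satisfies $\max_B|f-g|\le\gamma_nf_B$.
\end{lemma}

\begin{proof}
Let $r_-$ and $r_+$ be the least and greatest distances from the query to $B$, so $r_+\le(1+\eta)r_-$. Put $r_0=(r_++r_-)/2$ and $\theta=(r_+-r_-)/(r_++r_-)\le\eta/(2+\eta)$. We first approximate $r^{-\alpha}$. If $\theta=0$, it is constant. Otherwise, every $r\in[r_-,r_+]$ satisfies $r^2=r_0^2(1-2\theta\cos\phi+\theta^2)$ for some real $\phi$, and
\[
(r/r_0)^{-\alpha}=|1-\theta e^{\ii\phi}|^{-\alpha}=\sum_{l\ge0}\theta^l\sum_{a+b=l}c_ac_b\cos\big((a-b)\phi\big).
\]
The inner sum has absolute value at most $(\alpha)_l/l!$. It is a polynomial of degree at most $l$ in $\cos\phi$, hence in $r^2$. The terms with $l<n$ therefore sum to an element of $\cV_n$.

Let $\alpha'=\max\{\alpha,1\}$. Since $(\alpha+n+j)/(n+j+1)\le(\alpha'+j)/(j+1)$ for $j\ge0$, the remaining terms sum in absolute value to at most $\frac{(\alpha)_n}{n!}\theta^n(1-\theta)^{-\alpha'}$. Now $r_0^{-\alpha}=(1+\theta)^\alpha r_+^{-\alpha}$ and $(1+\theta)/(1-\theta)\le1+\eta$. Thus $r^{-\alpha}$ is approximated within $r_+^{-\alpha}$ times the first term of~\eqref{eq:gamma}.

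On $B$, write $f=\lambda r^{-\alpha}e^{u}$ with $\lambda>0$ and $0\le u\le\sigma$. Then $f_B\ge\lambda r_+^{-\alpha}$ and
\[
|f-\lambda r^{-\alpha}|\le\lambda r_-^{-\alpha}(e^\sigma-1)\le(1+\eta)^\alpha(e^\sigma-1)f_B .
\]
Adding the two errors proves the lemma.
\end{proof}

\subsection{Two rounding lemmas}
\label{app:round}

We use two standard facts about a standard Gaussian vector $\zeta$. A Lipschitz vector field $h$ satisfies $\E\langle\zeta,h(\zeta)\rangle=\E\operatorname{div}h(\zeta)$. A real $\ell$-Lipschitz function $h$ with $\E h(\zeta)=0$ satisfies $\E e^{h(\zeta)}\le e^{\ell^2/2}$. The divergence computation below follows~\cite{mw}.

\begin{lemma}
\label{lem:step}
Let $W\subset\{x\in\R^\nu:\sum_jx_j=0\}$ be a subspace of codimension at most $\nu/16$ in $\R^\nu$. There is a symmetric random vector $x\in W\cap[-1,1]^\nu$, with at least $\nu/4$ coordinates equal to $-1$, such that $\E e^{\langle a,x\rangle}\le e^{256\|a\|_2^2}$ for all $a$.
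\end{lemma}

\begin{proof}
Let $\pi$ be Euclidean projection onto the polytope $W\cap[-1,1]^\nu$. It is odd and $1$-Lipschitz. Set $x=\pi(16\zeta)$, and let $F$ count the coordinates with $|x_j|<1$.

The preimage of the relative interior of a face is the sum of that relative interior and the face's normal cone. On this set, $\pi$ is orthogonal projection onto the affine hull of the face. These finitely many convex sets partition $\R^\nu$. Hence, almost everywhere, the Jacobian of $\pi$ is the orthogonal projector onto $\{y\in W:y_j=0\text{ whenever }|x_j|=1\}$, whose dimension is at least $F-\nu/16$. Consequently
\[
\nu\ge\E\|\zeta\|_1\ge\E\langle\zeta,x\rangle\ge16(\E F-\nu/16).
\]
So $\E F\le\nu/8$, and the symmetric event $G=\{F\le\nu/4\}$ has probability at least $1/2$. On $G$, the identity $\sum_jx_j=0$ forces at least $(\nu-2F)/2\ge\nu/4$ coordinates to equal $-1$.

The function $\langle a,x\rangle$ of $\zeta$ is odd and $16\|a\|_2$-Lipschitz, so $\E\cosh\langle a,x\rangle\le e^{128\|a\|_2^2}$. Since $\cosh\ge1$,
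\[
\E\big[e^{\langle a,x\rangle}\mid G\big]=\E\big[\cosh\langle a,x\rangle\mid G\big]\le1+2\big(e^{128\|a\|_2^2}-1\big)\le e^{256\|a\|_2^2}.
\]
The law of $x$ conditioned on $G$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem:rule}
Every block has an $m$-balanced order-$n$ rule for each $m\ge160n^2$. If $|B|\le m$, the uniform rule is one.
\end{lemma}

\begin{proof}
The last statement is immediate. Put $s_l=m(8/7)^l$ and choose $l_0$ with $s_{l_0}\ge|B|$. Start with the uniform rule and perform steps $l=l_0,\dots,1$. Before step $l$, the rule $w$ has support size $s\le s_l$. If $s\le s_{l-1}$, leave it unchanged.

Otherwise let $J=\{j:0<w_j\le2/s\}$, so that $|J|\ge s/2\ge80n^2$. Apply Lemma~\ref{lem:step} in $\R^J$ to the subspace
\[
W=\Big\{x:\ \sum_{j\in J}x_j=0,\quad \sum_{j\in J}w_jx_jh(j)=0\ \text{ for all }h\in\cV_{2n}\Big\},
\]
whose codimension is at most $4n^2+1\le|J|/16$. Replace $w_j$ by $w_j(1+x_j)$ for $j\in J$. The result is again a rule, and its support has size at most $7s/8\le s_{l-1}$. The final support thus has size at most $m$.

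The successive rules form a martingale, which gives unbiasedness. Step $l$ changes $Q_wg$ by $\langle a,x\rangle$ with $a_j=w_jg(j)$, and
\[
\|a\|_2^2\le\frac2{s_{l-1}}Q_w(g^2)\le\frac2{s_{l-1}}\Gamma(g),\qquad
\sum_{l\ge1}\frac2{s_{l-1}}=\frac{16}m .
\]
Iterating the conditional exponential bound proves the last inequality in~\eqref{eq:balanced}. Lemma~\ref{lem:step} also implies $\E\langle a,x\rangle^2\le512\|a\|_2^2$. The increments are orthogonal and $\E\,Q_w(g^2)=\E_Bg^2$ at every step, which proves the variance bound.
\end{proof}

\subsection{Exact formulas for the error}
\label{app:error}

Every rule integrates the products $\psi_l\psi_{l'}$ exactly, so $(\psi_l)$ is orthonormal for every rule. It follows that $H_w$ fixes $\cV_n$ on all of $B$. For any two rules $w,w'$ and any $h$, Bessel's inequality gives
\begin{equation}
Q_{w'}\big((H_wh)^2\big)=\sum_lQ_w(h\psi_l)^2\le Q_w(h^2).
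\label{eq:bessel}
\end{equation}
For an admissible query, take $h=f-g$ with $g$ from Lemma~\ref{lem:poly}. Then $f-H_wf=h-H_wh$, so
\begin{equation}
Q_{w'}\big((f-H_wf)^2\big)^{1/2}\le2\gamma_nf_B .
\label{eq:stable}
\end{equation}
This includes the case $Q_{w'}=\E_B$.

For scalar values $v$, define the block error $\cE_B(v)=|B|^{-1}\sum_t\mu_tf(t)\tilde v_t-\E_B(fv)$, where $t$ runs over the representatives of $B$. It is linear in $v$ and vanishes for singletons. Expanding in the basis $(\psi_l)$ gives the identity $Q_w(f\,H_{w'}v)=Q_{w'}(v\,H_wf)$, and in particular $Q_w(f\,Pv)=\E_B(v\,H_wf)$. For the plain operator this yields
\begin{equation}
\cE_B(v)=\E_B\big[v\,(H_wf-f)\big].
\label{eq:errplain}
\end{equation}
For the paired operator, the first line of~\eqref{eq:paired} contributes $\frac12[Q_w(fv)+\E_B(vH_wf)-Q_{w'}(vH_wf)]$. Adding the symmetric contribution and subtracting $\E_B(fv)$ gives
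\begin{equation}
\cE_B(v)=\tfrac12(Q_w-\E_B)\big[v(f-H_{w'}f)\big]+\tfrac12(Q_{w'}-\E_B)\big[v(f-H_wf)\big].
\label{eq:errpair}
\end{equation}

Both operators send constant values to the same constant. For a single coordinate $v$ of the values, with exact output $y$, we have $\sum_jf(j)(v_j-y)=0$. Therefore
\begin{equation}
\hat y-y=\frac Z{\hat Z}\,\Delta(v-y),\qquad
\frac{\hat Z}Z=1+\Delta(1),\qquad\text{where}\quad
\Delta(h)=\sum_B\frac{|B|}Z\cE_B(h).
\label{eq:ratio}
\end{equation}
Note that $|v_j-y|\le R_V$. The representative keys of $B$ are keys of $B$, with positive counts summing to $|B|$. For an admissible query, this gives $\hat Z\ge\sum_B|B|f_B\ge e^{-\delta}Z$.

\subsection{Proofs of the upper bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Equations~\eqref{eq:stable} and~\eqref{eq:errplain} give $|\cE_B(h)|\le2\gamma_nf_B\max_B|h|$. Also $\cE_B(1)=(Q_w-\E_B)f$, and $Q_w-\E_B$ annihilates $\cV_{2n}$, so Lemma~\ref{lem:poly} gives $|\cE_B(1)|\le2\gamma_{2n}f_B$. Let $v_B$ be the midpoint of the range of $v$ on $B$. Writing $v-y=(v-v_B)+(v_B-y)$, we obtain
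\[
|\cE_B(v-y)|\le f_B\,(\gamma_nR_{V,B}+2\gamma_{2n}R_V).
\]
Substitution in~\eqref{eq:ratio} proves the output bound.

By~\eqref{eq:errplain}, the token weights are $\hat a_{ij}=(Z/\hat Z)b_j$. Here $b_j=(H_wf)(j)/Z$ on pooled blocks, $b_j=a_{ij}$ on singletons, and $\sum_jb_j=\hat Z/Z$. A variance is at most the second moment about $1$, so
\[
\sum_j\frac{(\hat a_{ij}-a_{ij})^2}{a_{ij}}
=\frac{Z^2}{\hat Z^2}\Var_{j\sim a_i}\Big(\frac{b_j}{a_{ij}}\Big)
\le e^{2\delta}\sum_{B\text{ pooled}}\frac{|B|}Z\,\E_B\frac{(H_wf-f)^2}f
\le4e^{2\delta}\gamma_n^2 .
\]

It remains to prove nonnegativity on squares. A real polynomial $g$ of degree at most $D=2n$ satisfies $\max g^2\le32D^2\operatorname{mean}g^2$ on $s$ equally spaced points spanning $[0,1]$. This is trivial for $s\le32D^2$. For larger $s$, let $K=\max_{[0,1]}|g|$. Markov's polynomial inequality $|g'|\le2D^2K$ shows that $|g|\ge K/2$ on an interval of length $1/(4D^2)$. That interval contains at least $s/(8D^2)$ of the points, which proves the claim.

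Applying the claim in both directions gives $\max_B|g|\le128n^2(\E_Bg^2)^{1/2}$ for $g\in\cV_n$. With $h$ as in the derivation of~\eqref{eq:stable}, inequality~\eqref{eq:bessel} now yields $|H_wf-f|=|H_wh-h|\le129n^2\gamma_nf_B\le f_B$. Thus $\hat a_{ij}\ge0$. The KL bound follows from the preceding display and $\ln t\le t-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paired}]
By~\eqref{eq:stable} and~\eqref{eq:errpair}, $|\cE_B(v-y)|\le4\gamma_nf_BR_V$. With~\eqref{eq:ratio}, this gives the first bound.

Next write $\Delta(v-y)=(X+X')/2$, where
\[
X=\sum_{B\text{ pooled}}\frac{|B|}Z(Q_w-\E_B)g_B,\qquad g_B=(v-y)(f-H_{w'}f),
\]
and $X'$ exchanges $w$ and $w'$ in every block. Condition on all the rules $w'$. The functions $g_B$ are then fixed, the rules $w$ are independent, and~\eqref{eq:stable} gives $\Gamma(g_B)\le4\gamma_n^2f_B^2R_V^2$. By~\eqref{eq:balanced}, for all real $t$,
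\[
\E e^{tX}\le e^{t^2V},\qquad V=2^{14}\gamma_n^2R_V^2S_i .
\]
The same bound holds for $X'$, and by convexity for $\Delta(v-y)$. Chernoff's bound and a union bound show that all $d_v$ coordinates satisfy $|\Delta(v-y)|\le2\sqrt{V\ln(2d_v/\beta)}$ with probability at least $1-\beta$. The expected maximum is at most $\inf_{t>0}(tV+t^{-1}\ln(2d_v))=2\sqrt{V\ln(2d_v)}$. Multiplying by $Z/\hat Z\le e^\delta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Let $h=f-Pf$, so that $(|B|/Z)^2\E_Bh^2=p_{iB}^2\chi_{iB}^2$. We have $f-H_{w'}f=h-H_{w'}h$, and the two terms on the right are $\E_B$-orthogonal. By~\eqref{eq:bessel} and unbiasedness,
\[
\E\,\E_B(f-H_{w'}f)^2\le\E_Bh^2+\E\,Q_{w'}(h^2)=2\E_Bh^2 .
\]
Put $T=\sum_Bp_{iB}^2\chi_{iB}^2/m_B$. Conditioning as in the previous proof and using the variance bound in~\eqref{eq:balanced} gives $\E\Delta(v-y)^2\le2^{14}R_V^2T$ and $\E\Delta(1)^2\le2^{14}T$. The clipped error $\rho=|\check y-y|$ is at most $\min\{R_V,|\hat y-y|\}$, so~\eqref{eq:ratio} implies
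\[
\rho=\frac{\hat Z}Z\rho-\Delta(1)\rho\le|\Delta(v-y)|+R_V|\Delta(1)| .
\]
Squaring and taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Here $e^\delta\le C$ and $\gamma_n\le C(e^{-cn}+\sigma)$ for every query. Choose $n=O(\log(1/\varepsilon))$ with $e^{-cn}\le\kappa\varepsilon$, for a sufficiently small constant $\kappa>0$. If $\sigma\le\kappa\varepsilon$, Theorem~\ref{thm:plain} already gives the required accuracy.

Otherwise $\gamma_n\le C\sigma$. Put $K=C'\sigma^2\varepsilon^{-2}\ln(2Nd_v/\beta)$ for a large constant $C'$. For each query, compute SFA's block probabilities $\hat p_{iB}\propto|B|\exp(\E_Bz_{ij})$. By Jensen's inequality and the range bound, each unnormalized mass lies between $e^{-\delta}$ and $1$ times the true one. Hence $\hat p_{iB}\ge e^{-\delta}p_{iB}$. Let query $i$ use as its budget $m_B$ the least power of two that is at least $\max\{160n^2,K\hat p_{iB}\}$. These budgets do not depend on the random rules, and $S_i\le e^\delta/K$. Theorem~\ref{thm:paired} with failure probability $\beta/N$ gives the accuracy claim.

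Each query reads $O(n^2\log N+K)$ representatives. In a block $B$, computing $Pv$ costs $O(|B|n^2d_v)$, and the representatives for a budget $m<|B|$ cost a further $O(mn^2d_v)$. Larger budgets use the tokens themselves. Summing over dyadic budgets, blocks, and levels gives $O(Nn^2d_v\log N)$. This proves the operation count.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
For $m<320$, block means have error at most $R_V$, which suffices for large $C$. Otherwise use paired pooling with $m_B=\lfloor m/2\rfloor$ and $n=\lfloor\sqrt{m_B/160}\rfloor$. Then $S_i\le3/m$ and $\gamma_n\le C(e^{-c\sqrt m}+\sigma)$. Take the smaller of the deterministic and expected bounds in Theorem~\ref{thm:paired}.
\end{proof}

\subsection{The lower bound from geometry}
\label{app:geom}

\paragraph{A common configuration.}
From now on $0<\alpha<2$. Let $d=N$, and let the keys be $\sqrt d$ times the standard basis vectors. Any logits can then be realized by changing only the queries. Put $s=L/4$. The radial weights $f_{ij}=(\max\{r_{ij},1\}/s)^{-\alpha}$ satisfy
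\begin{equation}
f_{ij}\ge\frac1{32},\qquad
Z_i:=\sum_jf_{ij}\le s^\alpha\Big(1+\sum_{t=1}^{4s}8t^{1-\alpha}\Big)\le Cs^2 .
\label{eq:mass}
\end{equation}
Let $B'$ and $B$ be the first and third squares of side $s$ in the top row. Since $s\ge4\sqrt m\ge4$, the square $B$ is pooled for every query in $B'$. We take all values outside $B$ to be zero. For queries in $B'$, the output of a scheme then lies in the span of the at most $m$ vectors stored for $B$.

\paragraph{A positive semidefinite kernel.}
Divide positions by $s$ and move the origin midway between the centers of $B'$ and $B$. Tokens $j\in B$ now have positions $X_j\in[\frac12,\frac32]+\ii[-\frac12,\frac12]$. The mirror image $i'\in B'$ of $i\in B$ has position $-\bar X_i$. Thus
\[
G_{ij}:=f_{i'j}=|X_j+\bar X_i|^{-\alpha}\qquad(i,j\in B).
\]
Set $\xi_j=(X_j-1)/(X_j+1)$, so $|\xi_j|<1$. Then
\[
1-\xi_j\bar\xi_i=\frac{2(X_j+\bar X_i)}{(X_j+1)(\bar X_i+1)} .
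\]
Expanding $|1-\xi_j\bar\xi_i|^{-\alpha}$ as a product of two binomial series gives
\[
G=2^\alpha\sum_{a,b\ge0}c_ac_b\,\varphi_{ab}\varphi_{ab}^*,\qquad
\varphi_{ab}(j)=|X_j+1|^{-\alpha}\xi_j^a\bar\xi_j^{\,b},\qquad|\varphi_{ab}(j)|\le1 .
\]
Let $n=\lfloor\sqrt m\rfloor+1$, so that $m<n^2\le4m$ and $s\ge2n$. Let $\Phi$ have the columns $\varphi_{ab}$ with $a,b<n$. Since $c_a\ge\alpha/(2n)$ for $a<n$,
\begin{equation}
G\succeq\Big(\frac\alpha{2n}\Big)^2\Phi\Phi^* .
\label{eq:psd}
\end{equation}

\begin{lemma}
\label{lem:gram}
Every unit vector $\lambda\in\C^{n^2}$ satisfies $\|\Phi\lambda\|_2\ge s\,e^{-Cn}$.
\end{lemma}

\begin{proof}
Write $\|\Phi\lambda\|_2=s\mu$ and define
\[
T(X,Y)=\sum_{a,b<n}\lambda_{ab}(X-1)^a(X+1)^{n-1-a}(Y-1)^b(Y+1)^{n-1-b}.
\]
The polynomial $S(t_1,t_2)=T(t_1+\ii t_2,t_1-\ii t_2)$ has degree at most $D=2n-2$ in each variable. Because $|X_j+1|\le3$,
\[
|T(X_j,\bar X_j)|=|X_j+1|^{\alpha+2n-2}|(\Phi\lambda)_j|\le9^n|(\Phi\lambda)_j| .
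\]
Let $h=\lfloor s/(2n)\rfloor\ge s/(4n)$. The square $B$ contains $h^2$ disjoint $(D+1)\times(D+1)$ subgrids with a step of $h$ tokens. On one of them $\sum|(\Phi\lambda)_j|^2\le16n^2\mu^2$, and so $|S|\le4n9^n\mu$ at all its nodes.

In the rescaled coordinates these nodes have spacing at least $1/(4n)$. At any complex $t$ with $|t|\le3$, the moduli of the univariate Lagrange polynomials therefore sum to at most
\[
\sum_{l=0}^D\frac{(5\cdot4n)^D}{l!\,(D-l)!}=\frac{(40n)^D}{D!}\le e^{40n}.
\]
Interpolating in both variables gives $|S(t_1,t_2)|\le4n9^ne^{80n}\mu$ for complex $|t_1|,|t_2|\le3$. The same bound holds for $T$ on $|X|,|Y|\le3$, by taking $t_1=(X+Y)/2$ and $t_2=(X-Y)/(2\ii)$.

For $|\xi|=|\omega|=1/2$, put $X=(1+\xi)/(1-\xi)$ and $Y=(1+\omega)/(1-\omega)$. Then $|X|,|Y|\le3$ and $|X+1|,|Y+1|\ge1$, so $|\sum\lambda_{ab}\xi^a\omega^b|\le|T(X,Y)|$. By Parseval's identity, the left side is at least $4^{-n}$ at some such point. Hence $4^{-n}\le4n9^ne^{80n}\mu$.
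\end{proof}

\paragraph{The hard input.}
Give every query the radial weights. For $j\in B$, let $v_j$ list the real and imaginary parts of row $j$ of $\Phi$, padded with zeros. This uses $2n^2\le d_v$ coordinates, and $R_V\le2$. View these coordinates as row vectors in $\C^{n^2}$.

For any realization of the scheme, the stored vectors span a complex subspace of dimension at most $m<n^2$. Some unit vector $\lambda$ therefore satisfies $\hat y_{i'}\lambda=0$ for all $i'\in B'$. Since $Z_{i'}y_{i'}$ is row $i$ of $G\Phi$, the bound~\eqref{eq:mass} gives
\[
|(G\Phi\lambda)_i|=Z_{i'}\,|(y_{i'}-\hat y_{i'})\lambda|\le Cs^2n\,\|y_{i'}-\hat y_{i'}\|_\infty .
\]
Also $|(\Phi\lambda)_i|\le n$. By~\eqref{eq:psd}, Lemma~\ref{lem:gram}, and $\|\Phi^*\Phi\lambda\|_2\ge\|\Phi\lambda\|_2^2$,
\[
\Big(\frac\alpha{2n}\Big)^2s^4e^{-4Cn}\le(\Phi\lambda)^*G\,\Phi\lambda\le Cs^2n^2\sum_{i'\in B'}\|y_{i'}-\hat y_{i'}\|_\infty .
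\]
So the average error over the $s^2$ queries in $B'$ is at least $ce^{-C\sqrt m}$ for every realization, after adjusting constants. Taking expectations yields
\begin{equation}
\mathcal R(m,\sigma)\ge ce^{-C\sqrt m}.
\label{eq:lowgeom}
\end{equation}

\subsection{The lower bound from content}
\label{app:content}

Keep the same configuration, assume $\sigma>0$, and fix one query $i\in B'$. Let $t=\min\{4m,\lfloor\frac12\log_2d_v\rfloor\}$. Let $D$ be the least power of two with $tD\ge4m$, and put $\nu=tD$. Then $4m\le\nu\le8m\le s^2$. Both $D$ and $2^t$ are at most $\sqrt{d_v}$, so $D2^t\le d_v$.

\paragraph{The hard input.}
Choose $\nu$ disjoint groups in $B$, indexed by $(g,l)\in\{1,\dots,t\}\times\{1,\dots,D\}$, each with $b=\lfloor s^2/\nu\rfloor\ge s^2/(2\nu)$ tokens. Let $\Omega$ be a $D\times D$ Hadamard matrix. Index $D2^t$ value coordinates by $(a,\epsilon)\in\{1,\dots,D\}\times\{\pm1\}^t$. For $j$ in group $(g,l)$, set
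\[
(v_j)_{a,\epsilon}=\frac{\epsilon_g\Omega_{al}}{32f_{ij}}\in[-1,1].
\]
All other values and coordinates are zero, and we disregard the unused coordinates.

Draw $x$ uniformly from $[-1,1]^\nu$ and put $\tau=\sigma/3$. Give query $i$ the residual $u_{ij}=\ln(1+\tau x_{gl})$ on group $(g,l)$ and zero elsewhere. Its oscillation is at most $2\tau/(1-\tau)\le\sigma$. All other queries remain radial. The keys and values do not depend on $x$, so neither do the stored vectors.

The normalizer of query $i$ satisfies $Z(x)\le Cs^2$, and
\[
Z(x)\,y_i=y^0+\frac{b\tau}{32}Tx,\qquad
(Tx)_{a,\epsilon}=\sum_{g,l}\epsilon_g\Omega_{al}x_{gl},
\]
where $y^0=\sum_jf_{ij}v_j$ is fixed. Introduce the norm
\[
\|y\|_\star=\frac1{\nu\sqrt D}\sum_a\max_\epsilon|y_{a,\epsilon}|\le\frac{\sqrt D}\nu\|y\|_\infty .
\]
With the orthogonal matrix $O=D^{-1/2}\operatorname{diag}(\Omega,\dots,\Omega)$, we have $\|Tx\|_\star=\|Ox\|_1/\nu$. This is at most $1$ on the cube.

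Condition on the stored vectors, and let $U$ be the span of these vectors and $y^0$. Then $\dim U\le m+1\le\nu/2$. Since $Z(x)\hat y_i-y^0\in U$,
\begin{equation}
\|y_i-\hat y_i\|_\infty\ge\frac{b\tau}{32Z(x)}\,\frac\nu{\sqrt D}\operatorname{dist}_\star(Tx,U)\ge\frac{c\sigma}{\sqrt D}\operatorname{dist}_\star(Tx,U).
\label{eq:dist}
\end{equation}

\paragraph{A volume estimate.}
Let $\kappa=10^{-3}$. If $\operatorname{dist}_\star(Tx,U)\le\kappa$, a nearest point of $U$ has norm at most $1+\kappa$. By the usual packing bound, that ball of $U$ is covered by at most $(3+2/\kappa)^{\nu/2}$ balls of radius $\kappa$. Thus $Tx$ is within $2\kappa$ of one of their centers.

The points $x$ associated with one center form a set of diameter at most $4\kappa\nu$ in the norm $\|Ox\|_1$. Its volume is at most $(8\kappa\nu)^\nu/\nu!\le(8e\kappa)^\nu$. Dividing by $2^\nu$ and summing over centers,
\[
\Pr\big[\operatorname{dist}_\star(Tx,U)\le\kappa\big]\le\big((3+2/\kappa)\,16e^2\kappa^2\big)^{\nu/2}\le\frac14 .
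\]
By~\eqref{eq:dist}, the error averaged over $x$ and the scheme is at least $c\sigma/\sqrt D$. Some fixed $x$ has expected error at least this large. Finally $1/D\ge t/(8m)$ and $R_V\le2$, so
\[
\mathcal R(m,\sigma)\ge c\,\sigma\min\Big\{1,\sqrt{\ln(2d_v)/m}\Big\}.
\]
Averaging this bound with~\eqref{eq:lowgeom} completes the proof of Theorem~\ref{thm:minimax}. \qed

\subsection{The limit of block means}
\label{app:means}

\begin{proof}[Proof of Proposition~\ref{prop:means}]
It suffices to give one input with error $c/M$ and one with error $c\sigma$.

First take $u=0$. After reflecting the grid if necessary, it contains every offset $(x,y)$ from the query with $L/4<x\le L/2$ and $0\le y<L/4$. Differentiating $r^{-\alpha}$ and using~\eqref{eq:mass} shows that $a_{ij}$ decreases by at least $g=c/(NL)$ at each step along each of these $L/4$ rows. The mean-pooled weights $\hat a_{ij}$ take at most $M$ values. Put $t=L/(24M)\ge1$. In one row, at most $M(2t+1)\le L/8$ of the $L/4$ true weights lie within $tg$ of any of these values. Hence
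\[
\|a_i-\hat a_i\|_1\ge\frac L4\cdot\frac L8\cdot tg\ge\frac cM .
\]
The values $v_j=\operatorname{sign}(a_{ij}-\hat a_{ij})$ turn this distance into output error.

For the second input, choose $h\in\{-1,0,1\}^N$ with sum zero and at most one zero entry in each block. Each sign occurs at least $(N-M)/2\ge N/4$ times. Take $v=h$ and $u=\theta h$ with $|\theta|\le\sigma/2$. All block means of $v$ vanish, so the pooled output is zero. The derivative of the true output in $\theta$ is the variance of $h$ under the attention weights. Each weight is at least $c/N$ by~\eqref{eq:mass}, so this variance is bounded below by a positive constant. One of the choices $\theta=\pm\sigma/2$ therefore gives error at least $c\sigma$.
\end{proof}

\end{document}
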